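\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\makeatletter
\def\paragraph{\@startsection{paragraph}{4}\z@{.6\baselineskip}{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathbb{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hA}{\hat A}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title[Sharp Policy Improvement Bounds for GRPO]{Sharp Policy Improvement Bounds for GRPO:\\ Finite Groups and Second-Order Penalties}
\author{Claude}
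\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when an increase of the Group Relative Policy Optimization (GRPO) objective certifies a better policy, on-policy and off-policy. The bound of Mroueh et al.\ (2025) uses exact reward statistics, and its total variation penalty diverges as the reward variance vanishes. We prove two bounds for the advantage computed from a finite group of size $G$. The first strengthens their theorem: it has no staleness term, and its coefficient is asymptotically $1/(3\sqrt3\,G\sigma^2)$, which is optimal. The second concerns the transformed success rate that GRPO is known to ascend under verifiable rewards. It holds for arbitrary policies, its penalty is of second order, and its constants depend neither on the variance nor on $G$. We determine the least possible penalty function exactly. This yields a surrogate objective that guarantees monotone improvement for every policy class and every refresh period of the sampler.
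\end{abstract}

\maketitle

\section{Introduction}

Trust region methods \citep{kakade,trpo} rest on an inequality: the gain in reward is at least the gain in a surrogate objective, minus a penalty that is quadratic in the size of the step. The surrogate gain is linear in the step, so every small ascent step is certified. Proximal Policy Optimization (PPO) \citep{ppo} replaces the penalty by clipping. GRPO \citep{shao} also replaces the critic, by rewards standardized within a group of responses, and it has become a standard method for post-training language models.

\citet{source} proved a policy improvement bound for GRPO that allows the responses to come from a stale policy, and \citet{wan} carried the argument over to replay buffers. The bound leaves three things open. It concerns the exact mean and variance of the reward, whereas GRPO estimates both from a small group. Its coefficient blows up on very easy and very hard prompts. Finally, its penalty is \emph{linear} in the step and in the staleness, so shrinking the step does not help.

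A separate line of work \citep{davis,thram} shows that, for binary rewards, the expected on-policy GRPO gradient is the gradient of a transform of the success rate, close to $2\arcsin\sqrt{\cdot}$. This describes infinitesimal steps. We prove the corresponding inequality for steps of any size and any staleness, and we find its best possible form.

Our contributions are the following.
\begin{itemize}
\item For all rewards in $[0,1]$ and all group sizes, Theorem~\ref{thm:tv} bounds the improvement in expected reward. Its coefficient never exceeds $1$ and it has no staleness term. It implies Theorem~1 of \citet{source} in the limit of large groups.
\item For verifiable rewards, and for all rewards in $[0,1]$ after randomized rounding, Theorem~\ref{thm:main} gives bounds on the transformed reward whose penalties are of second order and have absolute constants.
\item Theorem~\ref{thm:opt} shows that these results are sharp. In particular, a penalty function is valid for all group sizes and stabilizers if and only if it dominates an explicit function $h_*$.
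\item In Section~\ref{sec:surrogate} we derive a surrogate objective with a monotone improvement guarantee, and we show that the clipped objective has no such guarantee for any clipping range.
\end{itemize}

\section{GRPO with Finite Groups}\label{sec:setup}

Prompts $x$ are drawn from a distribution $\rho_{\mathcal X}$, responses $y$ lie in a countable set, and the reward satisfies $0\le r(x,y)\le1$. Let $\pi_k$ be the current policy, $\pi$ a candidate, and $\alpha$ the sampling policy. Training is on-policy if $\alpha=\pi_k$; a typical off-policy choice is $\alpha=\pi_{k-v}$. As importance sampling requires, $\pi$ and $\pi_k$ are absolutely continuous with respect to $\alpha$. The prompt is fixed and omitted from the notation unless $\E_x$ appears. We write
\[
J(\pi)=\E_{y\sim\pi}\,r(x,y),\qquad u_\pi(y)=\frac{\pi(y|x)}{\alpha(y|x)},\qquad \TV(\pi,\pi')=\frac12\sum_y|\pi(y|x)-\pi'(y|x)|.
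\]

Fix a group size $G\ge2$ and a stabilizer $\varepsilon>0$. GRPO draws $y_1,\dots,y_G$ independently from $\alpha$, assigns scores $r_1,\dots,r_G$, and forms
\[
\hA_i=\frac{r_i-\bar r}{\sqrt{\hat\sigma^2+\varepsilon}},\qquad \bar r=\frac1G\sum_j r_j,\qquad \hat\sigma^2=\frac1G\sum_j(r_j-\bar r)^2 .
\]
We speak of \emph{raw scores} if $r_i=r(x,y_i)$. We speak of \emph{binary scores} if, given the responses, the $r_i$ are independent Bernoulli variables with means $r(x,y_i)$. For verifiable rewards, $r\in\{0,1\}$, the two coincide. For other rewards, binary scores amount to the randomized rounding used in bandits by \citet{agrawal}, which leaves $J$ unchanged.

Let $\av{F}=\E\big[\frac1G\sum_iF(y_i,\hA_i)\big]$ denote an expected group average. The finite-group objective and its increment are
\[
\cL^G_\alpha(\pi)=\av{u_\pi\hA},\qquad \Delta\cL=\cL^G_\alpha(\pi)-\cL^G_\alpha(\pi_k).
\]
Since $\sum_i\hA_i=0$, we have $\cL^G_\alpha(\alpha)=0$.

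\paragraph{The Known Bound} Let $\sigma^2$ be the variance of $r(x,y)$ under $\alpha$ and let $\sigma_\varepsilon^2=\sigma^2+\varepsilon$. With raw scores, $\cL^G_\alpha(\pi)$ tends to $\cL_\alpha(\pi)=(J(\pi)-J(\alpha))/\sigma_\varepsilon$ as $G\to\infty$. Theorem~1 of \citet{source} states that, for $\sigma_\varepsilon\le1$,
\begin{equation}\label{eq:old}
J(\pi)-J(\pi_k)\ge\cL_\alpha(\pi)-2\,\frac{1-\sigma_\varepsilon}{\sigma_\varepsilon}\,\TV(\pi,\alpha)-2\,\TV(\pi_k,\alpha).
\end{equation}
Because $\cL_\alpha(\pi)\le\TV(\pi,\alpha)/\sigma_\varepsilon$, the right-hand side is at most $(2-1/\sigma_\varepsilon)\TV(\pi,\alpha)$. So it can be positive only if $\sigma^2$ is within $\varepsilon$ of its largest possible value $1/4$.

For one prompt and exact statistics this is easy to repair, since $J$ is an affine function of $\cL_\alpha$. There are two more serious difficulties. With a finite group, the expected advantage of a response is a nonlinear function of its reward. With many prompts, normalization gives each prompt a weight that depends on the stale policy. Theorem~\ref{thm:tv} addresses the first and Theorem~\ref{thm:main} the second.

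\section{Off-Policy and On-Policy Improvement with Finite Groups}\label{sec:results}

Proofs are given in Appendices~\ref{app:bounds} and~\ref{app:opt}.

\subsection{Policy Improvement for Bounded Rewards}

Consider raw scores. For $t\in[0,1]$, let $\psi(t)$ be the expectation of $\hA_1$ when $r_1$ is set to $t$ and the other responses are drawn from $\alpha$. Let $b=\psi(1)-\psi(0)$. The number $1/b$ is the finite-group counterpart of $\sigma_\varepsilon$, and tends to it as $G\to\infty$. Define
\[
\kappa(T)=\min\Big\{1,\ \frac{1}{3\sqrt3\,T}+\frac{9}{T^2}\Big\}.
\]

\begin{theorem}[Finite-Group Improvement Bound in \textbf{Off-Policy GRPO}]\label{thm:tv}
With raw scores we have $0<b\le2\sqrt{G-1}$, and for all $\alpha,\pi_k,\pi$,
\begin{equation}\label{eq:tv}
\boxed{\ \Big|J(\pi)-J(\pi_k)-\frac{\Delta\cL}{b}\Big|\le\kappa\big(G\sigma_\varepsilon^2\big)\,\TV(\pi,\pi_k).\ }
\end{equation}
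\end{theorem}

No distance to $\alpha$ appears in \eqref{eq:tv}. To compare it with \eqref{eq:old}, multiply by $b$ and use $|J(\pi)-J(\pi_k)|\le\TV(\pi,\pi_k)$:
\begin{equation}\label{eq:unit}
J(\pi)-J(\pi_k)\ge\Delta\cL-\big(|b-1|+b\,\kappa(G\sigma_\varepsilon^2)\big)\TV(\pi,\pi_k).
\end{equation}
This coefficient is at most $4\sqrt{G-1}$, so \eqref{eq:unit} can be averaged over prompts without any condition on the variance. Now apply \eqref{eq:unit} to the pair $(\pi,\alpha)$, add $J(\alpha)-J(\pi_k)\ge-\TV(\pi_k,\alpha)$, and let $G\to\infty$. The result is \eqref{eq:old} with both factors $2$ replaced by $1$.

\subsection{Second-Order Policy Improvement}

With general raw scores a first-order penalty cannot be avoided (Theorem~\ref{thm:opt}(a)). With binary scores it can, provided that progress is measured on the right scale. Put $\phi(t)=t(1-t)/\sqrt{t(1-t)+\varepsilon}$ and
\begin{equation}\label{eq:Phi}
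s(t)=\E_{K\sim\mathrm{Bin}(G,t)}\,\phi(K/G),\qquad w(t)=\frac{s(t)}{t(1-t)},\qquad\Phi(t)=\int_0^tw(z)\,dz .
\end{equation}
The function $w$ is a polynomial, positive on $[0,1]$. Up to the placement of $\varepsilon$, $\Phi$ is the transform found by \citet{davis}. It is strictly increasing, it depends only on $G$ and $\varepsilon$, and it tends to $2\arcsin\sqrt t$ as $G\to\infty$ and then $\varepsilon\to0$.

The penalty function is defined as follows. For $0<a\le1/2$ and $0\le u\le1/a$ let
\[
h_a(u)=\frac1{1-a}\int_u^1\Big(\sqrt{\frac{1-a}{z(1-az)}}-1\Big)dz,
\qquad\text{and set}\qquad
h_*(u)=\begin{cases}\displaystyle\sup_{0<a\le1/2}h_a(u),&u\le1,\\[2pt](\sqrt u-1)^2,&u\ge1.\end{cases}
\]
Lemma~\ref{lem:h} shows that $h_*$ is close to the generator of the squared Hellinger distance:
\begin{equation}\label{eq:sandwich}
(\sqrt u-1)^2\le h_*(u)\le c_*(\sqrt u-1)^2,\qquad c_*=h_*(0)=2\arcsin(1)-2=1.1415\ldots
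\end{equation}
Write $\hA^{\pm}=\max(\pm\hA,0)$, and define the advantage-weighted distance
\[
D(\pi,\pi')=\av{\hA^+(\sqrt{u_\pi}-\sqrt{u_{\pi'}})^2}^{1/2}+\av{\hA^-(\sqrt{u_\pi}-\sqrt{u_{\pi'}})^2}^{1/2}.
\]

\begin{theorem}[Second-Order Improvement Bound in \textbf{Off-Policy GRPO}]\label{thm:main}
With binary scores, for all $G\ge2$, $\varepsilon>0$ and all $\alpha,\pi_k,\pi$,
\begin{equation}\label{eq:main}
\boxed{\ \Phi(J(\pi))-\Phi(J(\pi_k))\ge\Delta\cL-\av{\hA^+h_*(u_\pi)}-\av{\hA^-h_*(u_{\pi_k})}\ }
\end{equation}
and
\begin{equation}\label{eq:prod}
\boxed{\ \big|\Phi(J(\pi))-\Phi(J(\pi_k))-\Delta\cL\big|\le D(\pi,\pi_k)^2+2\,D(\pi,\pi_k)\,D(\pi_k,\alpha).\ }
\end{equation}
Moreover $D(\pi,\pi')^2\le\sqrt{G-1}\,H(\pi,\pi')^2$, where $H(\pi,\pi')^2=\sum_y\big(\sqrt{\pi(y|x)}-\sqrt{\pi'(y|x)}\big)^2$.
\end{theorem}

Taking $\alpha=\pi_k$ gives the on-policy case.

\begin{corollary}[Second-Order Improvement Bound in \textbf{On-Policy GRPO}]\label{cor:on}
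With binary scores and $\alpha=\pi_k$, every $\pi$ satisfies
\[
\boxed{\ \Phi(J(\pi))-\Phi(J(\pi_k))\ge\cL^G_{\pi_k}(\pi)-\av{\hA^+h_*(u_\pi)}.\ }
\]
\end{corollary}

Since $\Phi$ is the same for all prompts, these bounds can be averaged. Let $U(\pi)=\E_x\Phi(J(\pi))$ and $\bar H=(\E_xH^2)^{1/2}$. From \eqref{eq:prod} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:avg}
U(\pi)-U(\pi_k)\ge\E_x\Delta\cL-\sqrt{G-1}\,\Big(\bar H(\pi,\pi_k)^2+2\,\bar H(\pi,\pi_k)\,\bar H(\pi_k,\alpha)\Big).
\end{equation}
As $H^2\le\KL$, the same holds with $(\E_x\KL)^{1/2}$ in place of $\bar H$.

\paragraph{Interpreting the Bounds} The penalties in Theorem~\ref{thm:main} are built from the ratios and advantages that GRPO already computes, and groups with zero variance contribute nothing to them. The averaged form of \eqref{eq:old} has the coefficient $2(\E_x(1-\sigma_\varepsilon)^2/\sigma_\varepsilon^2)^{1/2}$. This diverges as $\varepsilon\to0$ once a positive fraction of prompts is always solved or never solved. Inequality \eqref{eq:avg} needs no assumption on the prompts.

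Staleness enters \eqref{eq:avg} only multiplied by the step. If every update moves the policy by at most $\delta$ in $\bar H$ and $\alpha=\pi_{k-v}$, the penalty is at most $(2v+1)\sqrt{G-1}\,\delta^2$. The penalty in \eqref{eq:old} can be of order $(v+1)\delta$.

Large steps are certified too. Take a verifiable reward, and let $\pi$ raise the success rate from $a=J(\pi_k)>0$ to $q$ while keeping the relative weights among correct responses. By \eqref{eq:cond} below, the right-hand side in Corollary~\ref{cor:on} equals $w(a)[q-a-(1-a)(\sqrt q-\sqrt a)^2]$, which is positive for every $q>a$. For $a=0.2$ and $q=0.3$, with $G\to\infty$ and $\varepsilon\to0$, it is $0.230$, and the true gain in $\Phi$ is $0.232$. For the same step, the right-hand side of \eqref{eq:old} is at most $-0.05$.

\subsection{Optimality of the Bounds}

Let $\kappa_-(T)=\sqrt T\,\big((1+1/T)^{1/3}-1\big)^{3/2}$. Then $\kappa_-(T)\to1$ as $T\to0$, and $\kappa_-(T)\sim1/(3\sqrt3\,T)$ as $T\to\infty$. Hence $\kappa/\kappa_-$ is bounded on $(0,\infty)$ and tends to $1$ at both ends.

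\begin{theorem}[Optimality]\label{thm:opt}\leavevmode
\begin{itemize}
\item[(a)] For every $T>0$ and $0<c<\kappa_-(T)$ there is an instance with raw scores, $G\sigma_\varepsilon^2=T$ and $\pi_k=\alpha$, in which some policies $\pi$ arbitrarily close to $\pi_k$ satisfy
\[
\Delta\cL=0\qquad\text{and}\qquad J(\pi)-J(\pi_k)<-c\,\TV(\pi,\pi_k).
\]
The ratio $\varepsilon/\sigma^2$ can be taken arbitrarily small.
\item[(b)] Let $g_1,g_2:[0,\infty)\to[0,\infty]$ vanish at $1$. The inequality
\[
\Phi(J(\pi))-\Phi(J(\pi_k))\ge\Delta\cL-\av{\hA^+g_1(u_\pi)}-\av{\hA^-g_2(u_{\pi_k})}
\]
holds for all $G$, $\varepsilon$, verifiable rewards and policies \textbf{if and only if} $g_1\ge h_*$ and $g_2\ge h_*$ pointwise. If a further penalty $\av{\hA^-g_3(u_\pi)}$ is allowed, with $g_3$ continuous at $1$ and $g_3(1)=0$, it is still necessary that $g_1(u)\ge(\sqrt u-1)^2$.
\item[(c)] Neither of the constants $1$ and $2$ in \eqref{eq:prod} can be replaced by a smaller absolute constant. The factor $\sqrt{G-1}$ in \eqref{eq:avg} cannot be replaced by $c\sqrt{G-1}$ with an absolute constant $c<1$.
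\item[(d)] Fix $G$ and $\varepsilon$. Suppose that $\Psi$ is differentiable on $(0,1)$ and that, for all verifiable rewards and all $\alpha$, we have $\Psi(J(\pi))-\Psi(J(\alpha))\ge\cL^G_\alpha(\pi)-o(\TV(\pi,\alpha))$ as $\pi\to\alpha$. Then $\Psi-\Phi$ is constant on $(0,1)$.
\end{itemize}
\end{theorem}

Part (a) shows that no other scaling of $\Delta\cL$ would give a better order, or a better leading constant, in Theorem~\ref{thm:tv}. Part (d) shows that the passage from $J$ to $\Phi(J)$ in Theorem~\ref{thm:main} is forced.

\subsection{From the Lower Bound to a Surrogate Objective}\label{sec:surrogate}

By Corollary~\ref{cor:on} and \eqref{eq:sandwich}, the objective
\[
\cS_\alpha(\pi)=\E_x\av{f(u_\pi,\hA)},\qquad
f(u,A)=\begin{cases}2A(\sqrt u-1),&A\ge0,\ u\ge1,\\ A\big(u-1-c_*(1-\sqrt u)^2\big),&A\ge0,\ u<1,\\ A(u-1),&A<0,\end{cases}
\]
satisfies $\cS_\alpha(\pi)\le U(\pi)-U(\alpha)$ for every $\pi$. It vanishes at $\pi=\alpha$, and $\partial_uf(1,A)=A$, so its per-sample gradient there is that of GRPO. It has no clipping range or penalty weight to tune.

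\paragraph{Improvement for Any Refresh Period} In the off-policy algorithm of \citet{source}, the sampler is overwritten by the trained policy every $v$ updates. Let $\alpha_0,\alpha_1,\dots$ be the successive samplers.

\begin{corollary}[Monotone Improvement]\label{cor:mono}
With binary scores, any sequence $\alpha_0,\dots,\alpha_N$, each absolutely continuous with respect to its predecessor, satisfies
\[
U(\alpha_N)-U(\alpha_0)\ge\sum_{j<N}\cS_{\alpha_j}(\alpha_{j+1}),\qquad
\E_xJ(\alpha_N)-\E_xJ(\alpha_0)\ge\frac{1.14}{\Phi(1)}\sum_{j<N}\cS_{\alpha_j}(\alpha_{j+1})-0.14 .
\]
\end{corollary}

Thus, if the updates between two refreshes do not decrease $\cS_{\alpha_j}$, then $U(\alpha_j)$ is nondecreasing. This holds for every $v$, and however parameters are shared among prompts. Returning from $U$ to the average reward costs a constant that is paid once and does not grow with $N$. A term $\beta\KL(\pi\|\pi_{\mathrm{ref}})$ with a fixed reference can be subtracted from both $U$ and $\cS_\alpha$ without affecting monotonicity.

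\paragraph{The Clipped Objective} The clipped objective of \citet{source} replaces $u_\pi\hA$ by its minimum with $\mathrm{clip}(u_\pi,\max(u_{\pi_k}-\epsilon,0),u_{\pi_k}+\epsilon)\hA$. This can only lower $\cL^G_\alpha(\pi)$, and it does not change $\cL^G_\alpha(\pi_k)$. So all our lower bounds remain true with the clipped increment in place of $\Delta\cL$. Clipping does not, however, make the penalty unnecessary.

\begin{proposition}\label{prop:clip}
Let $G\ge4$, $\varepsilon>0$, $\epsilon\in(0,1)$ and $\delta\in(0,1/4)$. There are two prompts, a verifiable reward and a finite sequence of policies with the following properties. At every step all ratios lie in $[1-\epsilon,1+\epsilon]$ and the on-policy clipped objective, averaged over prompts, is strictly positive. Yet the average reward falls from above $1/2-\delta$ to below $\delta$.
\end{proposition}

\section{Related Work}

\paragraph{Policy Improvement Bounds} The closest result is \eqref{eq:old}, together with its extension by \citet{wan}, which keeps the total variation argument and lower bounds on the variance. Off-policy bounds for PPO are due to \citet{queeney} and \citet{gan}. A penalty of the shape ``step squared plus step times staleness'', as in \eqref{eq:prod}, appears for discounted problems in \citet{meng}. For language models, \citet{li} and \citet{qi} bound the error made by replacing the ratio of a response with token ratios. These works concern the shift in visited states, which is a different source of error from group normalization.

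\paragraph{The Objective Behind GRPO} \citet{vojnovic} describe GRPO through the expected advantage of a response against its group, our $\psi$, and \citet{mroueh} analyzes its dynamics under verifiable rewards. The transform $\Phi$ and the weight $w$ are due to \citet{davis}; see also \citet{thram} for the arcsine limit, \citet{bay} for finite-group identities, and \citet{song} for stale normalization. We claim no novelty for these identities. What Theorem~\ref{thm:main} adds is a global and optimal bound on the remainder. For non-binary rewards, \citet{gradalign} show by an example with $G=2$ that normalization changes the direction of the gradient, and \citet{socialrl} give an $O(1/G)$ correction. Theorems~\ref{thm:tv} and~\ref{thm:opt}(a) give a non-asymptotic bound, uniform over reward distributions, with the exact leading constant.

\paragraph{Alternatives to Clipping} Quadratic penalties weighted by the absolute advantage were proposed by \citet{spo} and \citet{drpo}, and square-root ratios by \citet{trivedi}. Lower bounds on the expected reward that are concave in the ratio go back to \citet{dayan}; see also \citet{vaswani}. \citet{topr} treat positive and negative samples differently. Here the advantage weight, the square root and the asymmetry all come out of the improvement bound for group normalization.

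\section{Conclusion and Discussion}

We extended the policy improvement theorem of \citet{source} to the advantages that GRPO computes from a finite group, and we determined how large the penalty must be. For general rewards it is of first order, with a coefficient governed by $G\sigma_\varepsilon^2$. For binary scores it is of second order on the scale $\Phi$, and its least form is $h_*$.

Two points may be useful in practice. (1) With graded rewards, the objective of a prompt is faithful to its expected reward once the group size is large compared with the inverse variance. (2) With verifiable rewards, it suffices to penalize the responses with positive advantage, and the guarantee then holds however rarely the sampler is refreshed.

\appendix

\section{Limitations}

As in \citet{source}, ratios are taken over whole responses. Our objectives are expectations over the sampled group, so the noise of a finite batch is not covered. Theorem~\ref{thm:main} controls $\Phi(J)$; on a single prompt this orders policies as $J$ does, but an increase of $U$ need not be an increase of $\E_xJ$. The function $h_*$ is optimal among penalties valid for all $G$ and $\varepsilon$ at once, and a smaller one may suffice for a particular pair. Proposition~\ref{prop:clip} is about what a positive clipped objective certifies, and not about a particular optimizer. We have not tested $\cS_\alpha$ experimentally.

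\section{Improvement Bounds}\label{app:bounds}

\subsection{Proof of Theorem~\ref{thm:tv}}

Write $n=G-1$, $T=G\sigma_\varepsilon^2$ and $c_0=1/(3\sqrt3)$. Let $\osc$ denote the maximum minus the minimum over $t\in[0,1]$. By exchangeability, $\cL^G_\alpha(\pi)=\E_{y\sim\pi}\psi(r(x,y))$. So the left-hand side of \eqref{eq:tv} is at most $\osc(\psi(t)/b-t)\,\TV(\pi,\pi_k)$, and it suffices to bound this oscillation by $\kappa(T)$.

\paragraph{Step 1: Conditioning on the Rest of the Group} Let $m$ be the mean of $r_2,\dots,r_G$ and $Q=\sum_{i\ge2}(r_i-m)^2$. If $r_1=t$, then $r_1-\bar r=\frac nG(t-m)$ and $G\hat\sigma^2=Q+\frac nG(t-m)^2$. Hence
\begin{equation}\label{eq:loo}
\hA_1=\sqrt n\,g(t),\qquad g(t)=\frac{t-m}{\sqrt{Z+(t-m)^2}},\qquad Z=\frac Gn(Q+G\varepsilon).
\end{equation}
Put $B=g(1)-g(0)$ and $O=\osc(g(t)-Bt)$. Then $B$ is the sum of the values of $z/\sqrt{Z+z^2}$ at $z=m$ and $z=1-m$. On $[0,1]$ this function is concave and at least $z/\sqrt{Z+1}$, so
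\[
(Z+1)^{-1/2}\le B\le(Z+1/4)^{-1/2}.
\]
Therefore $b=\sqrt n\,\E B\in(0,2\sqrt n]$, and $\osc(\psi(t)/b-t)\le\E O/\E B$.

\paragraph{Step 2: The Oscillation for a Fixed Group} We claim that
\begin{equation}\label{eq:O}
O\le\min\{B,\ c_0Z^{-3/2}\}.
\end{equation}
Since $\int_0^1(g'-B)=0$, we have $O\le\int_0^1(B-g')^+$. This is at most $B$ because $g'\ge0$.

For the second bound, keep $m$ and $Z$ fixed, let $t$ be uniform on $[0,1]$, and put $X=(t-m)^2$. Then $g'(t)=F(X)$, where $F(X)=Z(Z+X)^{-3/2}$ is decreasing and has Lipschitz constant $L=\frac32Z^{-3/2}$. Both $I=\mathbf 1\{F(X)<B\}$ and $LX+F(X)$ are nondecreasing functions of $X$, so their covariance is nonnegative. It follows that
\[
\int_0^1(B-g')^+=\Cov(-F(X),I)\le L\Cov(X,I)\le L\,\E_t(X-\E_tX)^+ .
\]
Now $X-\E_tX=t^2-\frac13-2m(t-\frac12)$ is affine in $m$. So the last expectation is convex in $m$, and it is invariant under $m\mapsto1-m$. It is therefore at most its value at $m=0$, which is $2/(9\sqrt3)$. This proves \eqref{eq:O}.

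In particular $\E O/\E B\le1$, which settles the case $T\le3$. From now on $T>3$.

\paragraph{Step 3: Comparison with a Poisson Variable} Let $Y=Q+G^2\varepsilon/n$ and $\nu=\E Y$. Using $\E Q=(G-2)\sigma^2$ and $\sigma^2\le1/4$, we get
\[
Y\le Z,\qquad\nu\ge T-\tfrac12,\qquad\E Z\le\nu+\tfrac14 .
\]
By Jensen's inequality, $\E B\ge(\nu+5/4)^{-1/2}$.

Let $W$ be Poisson with mean $\nu$. Then $\E\chi(Y)\le\E\chi(W)$ for every bounded convex $\chi$ on $[0,\infty)$. To see this we use the averaging device of \citet[Section~5]{hoeffding}. If $n=1$ then $Q=0$. If $n\ge2$, put $\ell=\lfloor n/2\rfloor$. Then $Q=\frac1n\sum_{2\le i<j}(r_i-r_j)^2$ is the average, over all choices of $\ell$ disjoint pairs, of
\[
\sum_{\text{chosen pairs }\{i,j\}}\frac{n-1}{2\ell}(r_i-r_j)^2 .
\]
These sums have a common law, and their terms are independent with values in $[0,1]$. The constant $G^2\varepsilon/n$ is also a finite sum of numbers in $[0,1]$. By Jensen's inequality we may thus replace $Y$ by a sum of independent $[0,1]$-valued terms with total mean $\nu$. Now replace each term in turn by a Bernoulli variable, and then by a Poisson variable, of the same mean. Neither step lowers the expectation of $\chi$, because a convex function lies below its chord over $[0,1]$ on that interval, and on or above the extended chord at all nonnegative integers.

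Take for $\chi$ the piecewise linear function with $\chi(0)=2$ and $\chi(j)=c_0j^{-3/2}$ at the integers $j\ge1$. It is convex and decreasing, and $\chi(1/3)>4/3$. On $[0,1/3]$ it dominates the convex function $(z+1/4)^{-1/2}$, since it does so at both endpoints. For the same reason it dominates $c_0z^{-3/2}$ on $[1/3,1]$ and on each $[j,j+1]$, $j\ge1$. So \eqref{eq:O} gives $O\le\chi(Z)\le\chi(Y)$, and
\[
\E O\le2e^{-\nu}+c_0\,\E\big[W^{-3/2};\,W\ge1\big].
\]

\paragraph{Step 4: The Constants} For integers $j\ge1$ we have $j^{-3/2}\le\frac12(\nu^{-1/2}j^{-1}+\nu^{1/2}j^{-2})$ and
\[
\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)},\qquad\frac1{j^2}\le\frac1{(j+1)(j+2)}+\frac{20}{(j+1)(j+2)(j+3)} .
\]
Since $\E[1/((W+1)\cdots(W+i))]\le\nu^{-i}$, this gives $\E[W^{-3/2};W\ge1]\le\nu^{-3/2}(1+\frac{23}{2\nu})$. Thus
\[
\frac{\E O}{\E B}\le2e^{-\nu}\sqrt{\nu+\tfrac54}\;+\;\frac{23c_0}{2\nu^2}\sqrt{1+\tfrac5{4\nu}}\;+\;\frac{c_0}{\nu}\sqrt{1+\tfrac5{4\nu}} .
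\]
The right-hand side decreases in $\nu$, so we may evaluate it at $\nu=T-\frac12\ge\frac52$, where $T/\nu\le\frac65$.
\begin{itemize}
\item The first term times $T^2$ decreases for $T\ge3$, so it is at most $18e^{-5/2}\sqrt{15/4}<3$.
\item The second term times $T^2$ is at most $\frac{23}2c_0(\frac65)^2\sqrt{3/2}<4$.
\item The third term exceeds $c_0/T$ by at most $c_0\big(\frac1{2\nu T}+\frac5{8\nu^2}\big)\le\frac{3c_0}{2T^2}<\frac1{T^2}$.
\end{itemize}
Hence $\E O/\E B\le c_0/T+9/T^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For a probability $t$ we write $\bar t=1-t$. The first lemma says that, for every $G$ and $\varepsilon$, the weight $w$ varies in the same direction as the arcsine weight $(t\bar t)^{-1/2}$, and never faster. This is what makes the constants absolute.

\begin{lemma}\label{lem:w}
We have $w(t)=w(\bar t)$ and $w(t)\le\min\{\sqrt{G-1},(t\bar t)^{-1/2}\}$. On $(0,1/2]$, the function $w$ is nonincreasing, strictly decreasing if $G\ge4$, and $w(t)\sqrt{t\bar t}$ is nondecreasing. Consequently, for all $a,t\in(0,1)$,
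\begin{equation}\label{eq:between}
\frac{w(t)}{w(a)}\quad\text{lies between}\quad1\quad\text{and}\quad\omega_a(t):=\sqrt{\frac{a\bar a}{t\bar t}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $d_j=j(G-j)/G^2$ and $\phi_j=d_j/\sqrt{d_j+\varepsilon}$, so that $s(t)=\sum_j\binom Gj\phi_jt^j\bar t^{\,G-j}$. Symmetry follows from $\phi_j=\phi_{G-j}$. For $\gamma\in\{\frac12,1\}$, the derivative of $s(t)/(t\bar t)^\gamma$ has the sign of
\[
P_\gamma(t)=t\bar t\,s'(t)-\gamma(\bar t-t)s(t)=\sum_j\binom Gj\phi_j\Big[(j-\gamma)t^j\bar t^{\,G+1-j}-(G-j-\gamma)t^{j+1}\bar t^{\,G-j}\Big].
\]
Collect the monomials $t^j\bar t^{\,l}$ with $j+l=G+1$, using $\phi_{j-1}=\phi_l$ and $\phi_0=\phi_G=0$:
\[
P_\gamma(t)=\sum_{\substack{1\le j<l\\ j+l=G+1}}\frac{G!}{j!\,l!}\,e_{jl}\,\big(t^j\bar t^{\,l}-t^l\bar t^{\,j}\big),\qquad e_{jl}=l(j-\gamma)\phi_j-j(l-\gamma)\phi_l .
\]
Each factor $t^j\bar t^{\,l}-t^l\bar t^{\,j}$ is positive for $0<t<1/2$. Also $G^2d_j=j(l-1)>l(j-1)=G^2d_l$.

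For $\gamma=1$,
\[
e_{jl}=G^2d_jd_l\big[(d_j+\varepsilon)^{-1/2}-(d_l+\varepsilon)^{-1/2}\big]\le0,
\]
and the inequality is strict for the term $j=2$, which is present when $G\ge4$.

For $\gamma=\frac12$, we have $\phi_l\le\phi_j\sqrt{d_l/d_j}$, because $d/(d+\varepsilon)$ increases with $d$. So $e_{jl}\ge0$ follows from $l^2(j-\frac12)^2d_j\ge j^2(l-\frac12)^2d_l$. This is equivalent to
\[
l(l-1)\big(j(j-1)+\tfrac14\big)\ge j(j-1)\big(l(l-1)+\tfrac14\big),
\]
which holds since $l>j$.

This proves both monotonicity claims, and \eqref{eq:between} follows by symmetry. Finally $w(t)\le w(0)=G\phi_1\le\sqrt{G-1}$. Also $s(t)\le\sqrt{t\bar t}$ by Jensen's inequality, since $\phi(t)\le\sqrt{t\bar t}$ and the latter function is concave.
\end{proof}

\begin{lemma}\label{lem:h}
The function $h_*$ is convex on $[0,\infty)$, nonincreasing on $[0,1]$, and satisfies \eqref{eq:sandwich}.
\end{lemma}

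\begin{proof}
For $a\le1/2$, the integrand defining $h_a$ decreases on $(0,1]$ and vanishes at $1$. So $h_a$ is convex and nonincreasing on $[0,1]$, with $h_a(1)=0$. These properties pass to the supremum. On $[1,\infty)$ the function $h_*$ is convex and nondecreasing, so it is convex on $[0,\infty)$. For every $u\ge0$,
\begin{equation}\label{eq:limit}
\lim_{a\to0}h_a(u)=\int_u^1(z^{-1/2}-1)\,dz=(\sqrt u-1)^2,
\end{equation}
which gives the lower bound in \eqref{eq:sandwich}.

For the upper bound let $u<1$ and substitute $z=\tau^2$:
\[
h_a(u)=\int_{\sqrt u}^12\zeta(\tau)\,d\tau,\qquad\zeta(\tau)=\frac1{\bar a}\Big(\sqrt{\frac{\bar a}{1-a\tau^2}}-\tau\Big).
\]
The function $\zeta$ is convex and $\zeta(1)=0$, so $\zeta(\tau)/(1-\tau)$ is nonincreasing. The ratio $h_a(u)/(1-\sqrt u)^2$ is the average of $\zeta(\tau)/(1-\tau)$ over $[\sqrt u,1]$ with weight $2(1-\tau)$. It is therefore at most its value at $u=0$, namely $h_a(0)$. With $a=\sin^2\theta$,
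\[
h_a(0)=\frac{2\theta}{\sin\theta\cos\theta}-\frac1{\cos^2\theta},\qquad\frac{d}{d\theta}h_a(0)=\frac{2\cos2\theta\,(\tan\theta-\theta)}{\sin^2\theta\cos^2\theta}\ge0\quad\text{for }a\le\tfrac12 .
\]
Hence $\sup_ah_a(0)=h_{1/2}(0)=2\arcsin(1)-2$.
\end{proof}

For $a\in(0,1)$ and $q\in[0,1]$, define the remainder and an auxiliary coordinate by
\[
R_a(q)=w(a)(q-a)-\Phi(q)+\Phi(a)=\int_a^q\big(w(a)-w(t)\big)dt,\qquad\xi(q)=\sqrt{\bar aq}-\sqrt{a\bar q}.
\]
By the symmetry of $w$, we have $R_{\bar a}(\bar q)=-R_a(q)$.

\begin{lemma}\label{lem:R}
For all $a\in(0,1)$ and $p,q\in[0,1]$,
\begin{gather}
-s(a)\,h_*(\bar q/\bar a)\le R_a(q)\le s(a)\,h_*(q/a),\label{eq:R1}\\
|R_a(q)-R_a(p)|\le w(a)\,|\xi(q)-\xi(p)|\,\big(|\xi(q)|+|\xi(p)|\big).\label{eq:R2}
\end{gather}
\end{lemma}

\begin{proof}
By symmetry, in \eqref{eq:R1} it is enough to prove the upper bound. There are three cases.

\emph{Case $q\ge a$.} For $a\le t<1$ we have $\bar t/\bar a\le1-(t-a)$, and so
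\[
\sqrt{\bar a/\bar t}\ge1+\frac{t-a}2=\bar a+\frac{a+t}2\ge\bar a+\sqrt{at}.
\]
Multiplying by $\sqrt{a/t}$ gives $\omega_a(t)\ge a+\bar a\sqrt{a/t}$. The right-hand side is also at most $1$, so by \eqref{eq:between} it is a lower bound for $w(t)/w(a)$. Therefore
\[
R_a(q)\le w(a)\,\bar a\int_a^q\big(1-\sqrt{a/t}\big)dt=w(a)\,\bar a\,(\sqrt q-\sqrt a)^2=s(a)\,h_*(q/a).
\]

\emph{Case $q<a\le1/2$.} Here $\omega_a\ge1$ on $(q,a)$. By \eqref{eq:between} and the substitution $t=az$,
\[
R_a(q)\le w(a)\int_q^a(\omega_a(t)-1)\,dt=s(a)\,h_a(q/a)\le s(a)\,h_*(q/a).
\]

\emph{Case $q<a$ and $a>1/2$.} We have $w\le w(a)=w(\bar a)$ on $[\bar a,a]$. If $q\ge\bar a$, then $R_a(q)\le0$. Otherwise the previous case and the monotonicity of $h_*$ give
\[
R_a(q)\le R_{\bar a}(q)\le s(\bar a)\,h_*(q/\bar a)\le s(a)\,h_*(q/a).
\]

For \eqref{eq:R2}, direct computation gives
\[
\sqrt{t\bar t}-\sqrt{a\bar a}=\xi(t)\big(\sqrt{\bar a\bar t}-\sqrt{at}\big),\qquad\xi'(t)=\frac{\sqrt{\bar a\bar t}+\sqrt{at}}{2\sqrt{t\bar t}} .
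\]
With \eqref{eq:between}, these imply $|w(t)/w(a)-1|\le|\omega_a(t)-1|\le2|\xi(t)|\,\xi'(t)=(\xi|\xi|)'(t)$. Integrate between $p$ and $q$, and use $\big|z|z|-z'|z'|\big|\le|z-z'|(|z|+|z'|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=J(\alpha)$, $p=J(\pi_k)$ and $q=J(\pi)$. If $a\in\{0,1\}$, then $p=q=a$ by absolute continuity, all advantages vanish, and there is nothing to prove. Let $0<a<1$.

Let $\alpha^+=r\alpha/a$ and $\alpha^-=(1-r)\alpha/\bar a$ be the laws of a response given score $1$ and given score $0$. If $K$ scores equal $1$, then $\frac1G\sum_i\hA_i^+=\frac1G\sum_i\hA_i^-=\phi(K/G)$. A positive advantage requires score $1$, and a negative one requires score $0$. Conditioning on all the scores thus gives, for any function $F\ge0$ of the response,
\begin{equation}\label{eq:cond}
\av{\hA^\pm F}=s(a)\,\E_{\alpha^\pm}F .
\end{equation}
Since $\E_{\alpha^+}u_\pi=q/a$ and $\E_{\alpha^-}u_\pi=\bar q/\bar a$, we get $\cL^G_\alpha(\pi)=w(a)(q-a)$. Hence
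\begin{equation}\label{eq:identity}
\Phi(q)-\Phi(p)=\Delta\cL-R_a(q)+R_a(p).
\end{equation}
By \eqref{eq:R1}, Jensen's inequality for $h_*$, and \eqref{eq:cond},
\[
R_a(q)\le s(a)\,h_*(\E_{\alpha^+}u_\pi)\le\av{\hA^+h_*(u_\pi)},\qquad-R_a(p)\le s(a)\,h_*(\E_{\alpha^-}u_{\pi_k})\le\av{\hA^-h_*(u_{\pi_k})}.
\]
This proves \eqref{eq:main}.

By \eqref{eq:cond} and the reverse triangle inequality in $L^2(\alpha^+)$ and $L^2(\alpha^-)$,
\[
D(\pi,\pi_k)\ge\sqrt{s(a)}\,\Big(\frac{|\sqrt q-\sqrt p|}{\sqrt a}+\frac{|\sqrt{\bar q}-\sqrt{\bar p}|}{\sqrt{\bar a}}\Big)=\sqrt{w(a)}\,|\xi(q)-\xi(p)| .
\]
Likewise $D(\pi_k,\alpha)\ge\sqrt{w(a)}\,|\xi(p)|$, because $\xi(a)=0$. Now \eqref{eq:prod} follows from \eqref{eq:identity}, \eqref{eq:R2} and $|\xi(q)|\le|\xi(q)-\xi(p)|+|\xi(p)|$.

Finally, put $H_+^2=\sum_yr\,(\sqrt\pi-\sqrt{\pi'})^2$ and $H_-^2=H(\pi,\pi')^2-H_+^2$. By \eqref{eq:cond} and Cauchy--Schwarz,
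\[
D(\pi,\pi')=\sqrt{w(a)}\,\big(\sqrt{\bar a}\,H_++\sqrt a\,H_-\big)\le\sqrt{w(a)}\,H(\pi,\pi'),
\]
and $w(a)\le\sqrt{G-1}$ by Lemma~\ref{lem:w}.
\end{proof}

\section{Optimality and Consequences}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:opt}}\leavevmode

\paragraph{Part (a)} Fix $\theta\in(0,1)$ and let $t_*=\big(T((1+1/T)^{1/3}-1)\big)^{1/2}\in(0,1)$. For large $G$, take four responses with rewards $0$, $2\sqrt{\theta T/G}$, $t_*$ and $1$. Let $\alpha$ give mass $G^{-2}$ to each of the last two and split the rest equally between the first two. Then $G\sigma^2\to\theta T$. Set $\varepsilon=T/G-\sigma^2$, which is positive for large $G$. We have $G\sigma^2_\varepsilon=T$ and $\varepsilon/\sigma^2\to(1-\theta)/\theta$, which is small for $\theta$ near $1$.

With probability tending to one, $y_2,\dots,y_G$ all lie among the first two responses. So in \eqref{eq:loo} we have $m\to0$ and $Z\to T$ in probability. As $|g|\le1$, it follows that $\psi(t)/\sqrt{G-1}\to t/\sqrt{T+t^2}$. The number $\lambda=(\psi(t_*)-\psi(0))/b\in(0,1)$ therefore satisfies
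\[
\lambda-t_*\ \longrightarrow\ t_*\sqrt{\frac{T+1}{T+t_*^2}}-t_*=t_*\big((1+1/T)^{1/3}-1\big)=\kappa_-(T).
\]
Fix $G$ with $\lambda-t_*>c$. For $0<\eta\le G^{-2}$, obtain $\pi$ from $\alpha$ by moving mass $(1-\lambda)\eta$ from reward $0$, and mass $\lambda\eta$ from reward $1$, to reward $t_*$. Then $\Delta\cL=0$, $\TV(\pi,\alpha)=\eta$, and $J(\pi)-J(\alpha)=-(\lambda-t_*)\eta$.

\medskip
In the remaining parts we use one prompt with one correct and one incorrect response. The success rates of $\alpha,\pi_k,\pi$ are $a,p,q$. As $G\to\infty$ and then $\varepsilon\to0$, we have $w(t)\to(t\bar t)^{-1/2}$ on $(0,1)$, and by Lemma~\ref{lem:w} this limit dominates $w$. Hence, for $0<a\le1/2$ and $0\le u\le1/a$,
\begin{equation}\label{eq:Rlimit}
R_a(au)/s(a)\longrightarrow h_a(u).
\end{equation}

\paragraph{Part (b)} Sufficiency is \eqref{eq:main}. For necessity, take $p=a$ and $q=au$. By \eqref{eq:cond} and \eqref{eq:identity}, the inequality reads $R_a(au)\le s(a)g_1(u)$. So $g_1(u)\ge h_a(u)$ by \eqref{eq:Rlimit}. For $u\le1$ take the supremum over $a$. For $u\ge1$ let $a\to0$ and use \eqref{eq:limit}. This gives $g_1\ge h_*$.

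If instead $q=a$, the inequality reads $R_{\bar a}(\bar p)\le s(\bar a)g_2(\bar p/\bar a)$. This is the same condition, so $g_2\ge h_*$.

With the further penalty, the first argument gives $h_a(u)\le g_1(u)+g_3\big(\frac{1-au}{1-a}\big)$. Let $a\to0$.

\paragraph{Part (c)} Take $q=az^2$ and $p=az_0^2$ with $z>z_0\ge1$. Pass to the limit \eqref{eq:Rlimit} and then let $a\to0$. We obtain
\[
\frac{R_a(q)-R_a(p)}{s(a)}\to(z-z_0)^2+2(z-z_0)(z_0-1),\qquad\frac{D(\pi,\pi_k)}{\sqrt{s(a)}}\to z-z_0,\qquad\frac{D(\pi_k,\alpha)}{\sqrt{s(a)}}\to z_0-1 .
\]
The choice $z_0=1$ shows that the constant $1$ is needed. Fixing $z_0>1$ and letting $z\downarrow z_0$ shows that the constant $2$ is needed.

For \eqref{eq:avg}, fix $G$, take $p=a$ and $q=G^{-1/2}$, and let $a,\varepsilon\to0$. By Lemma~\ref{lem:w},
\[
R_a(q)\ge w(a)(q-a)-2\arcsin\sqrt q\ \longrightarrow\ q\sqrt{G-1}-2\arcsin\sqrt q,
\]
while $H(\pi,\alpha)^2\to2-2\sqrt{1-q}$. The ratio of these two limits is $(1-o(1))\sqrt{G-1}$ as $G\to\infty$.

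\paragraph{Part (d)} The hypothesis reads $\Psi(q)-\Psi(a)\ge w(a)(q-a)-o(|q-a|)$. Letting $q\to a$ from each side gives $\Psi'(a)=w(a)$. \qed

\subsection{Proof of Corollary~\ref{cor:mono}}

By \eqref{eq:sandwich} we have $f(u,A)\le A(u-1)-A^+h_*(u)$, and $\av{\hA}=0$. So Corollary~\ref{cor:on} gives $U(\alpha_{j+1})-U(\alpha_j)\ge\cS_{\alpha_j}(\alpha_{j+1})$. Summing over $j$ proves the first inequality.

For the second, it suffices to show that $t-1.14\,\Phi(t)/\Phi(1)$ has oscillation at most $0.14$ on $[0,1]$. Put $z=2t-1$ and $V(z)=2\Phi(t)/\Phi(1)-1$. The function $V$ is odd and $V(1)=1$, so we need $|z-1.14\,V(z)|\le0.14$ on $[0,1]$. By Lemma~\ref{lem:w}, $V$ is convex on $[0,1]$, hence $V(z)\le z$ and $1.14\,V(z)-z\le0.14$. By the same lemma $V'(z)\sqrt{1-z^2}$ is nonincreasing on $[0,1)$. So $V(z)/\arcsin z$ is nonincreasing, and $V(z)\ge\arcsin z/\arcsin1$. With $c=1.14/\arcsin1=0.7257\ldots$, we conclude that
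\[
z-1.14\,V(z)\le\max_{0\le z\le1}(z-c\arcsin z)=\sqrt{1-c^2}-c\arccos c=0.137\ldots<0.14 .
\]
This proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:clip}}

Take two equally likely prompts, each with one correct and one incorrect response. A policy is then a pair of success rates. Choose $c<1$ so close to $1$ that $c$ and $1/c$ lie in $(1-\epsilon,1+\epsilon)$ and $(1+c)/4>1/2-\delta$. For $t\in[\delta,1/2]$ and $\gamma\le1$, consider the step from $(t,ct)$ to $(\gamma ct,\gamma t)$. Its averaged objective is
\[
\frac t2\big[w(t)(\gamma c-1)+w(ct)(\gamma-c)\big].
\]
At $\gamma=1$ this equals $\frac t2(1-c)(w(ct)-w(t))$, which is positive by Lemma~\ref{lem:w}. By compactness there is one $\gamma<1$ for which it is positive for all $t\in[\delta,1/2]$, and for which $\gamma c$ and $\gamma/c$ lie in $(1-\epsilon,1+\epsilon)$.

These two numbers are the ratios of the correct responses. The ratios of the incorrect responses are at least as close to $1$, because the success rates are at most $1/2$. So clipping is inactive. After the step, the pair has the same form, with $t$ replaced by $\gamma t$ and the prompts exchanged. Start from $t=1/2$ and repeat until $t<\delta$. \qed

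\end{document}
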